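# Optimal Degree Trade-offs for Crossing Polymatroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *minimum crossing polymatroid intersection* one seeks a cheap set that covers two supermodular functions and has at most $b_i$ elements in each given set $E_i$. Costs are nonnegative, and each element lies in at most $\Delta$ of the sets. Bansal, Khandekar, Könemann, Nagarajan and Peis gave a $(2,\,2b+\Delta-1)$ bicriteria approximation. We ask whether the factor 2 is needed, and what it costs to remove it.

- For every $\varepsilon\in(0,1]$ we give a deterministic polynomial-time $\big(1+\varepsilon,\ (1+\varepsilon)b+O(\varepsilon^{-2}\log(1+\varepsilon\sqrt\Delta))\big)$ approximation.
- Relative to the natural LP, this additive term is optimal up to a constant factor for all $\varepsilon\le 1/16$ and $\Delta\ge2$, even for bipartite edge cover without costs.
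- For a single polymatroid, and so for crossing spanning trees, the same method gives optimal cost and degrees $(1+\varepsilon)b+O(\varepsilon^{-1}\log(1+\varepsilon\sqrt\Delta))$.

## 1 Introduction

Degree bounds are cheap to impose on one matroid. Singh and Lau [SL07] find a spanning tree of optimal cost that exceeds each vertex degree bound by at most one. For bounds on arbitrary sets, with each element in at most $\Delta$ of them, the excess is at most $\Delta-1$ in any matroid [BKN08, KLS08].

Bansal et al. [B+10] extended this work to the intersection of two polymatroids. There they lose a factor 2 in both the cost and the degrees. We show that both factors can be brought arbitrarily close to one, and we determine the additive price of doing so as a function of the accuracy and of $\Delta$. The price does not depend on the size of the instance.

## 2 Our results, techniques and previous work

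### 2.1 Minimum Crossing Polymatroid Intersection

We are given supermodular functions $r_1,r_2:2^E\to\mathbb Z$ by value oracles, costs $c\in\mathbb Q_+^E$, and sets $E_1,\dots,E_m\subseteq E$ with bounds $b_i$. The sets have *frequency* at most $\Delta\ge1$, meaning that no element lies in more than $\Delta$ of them. The problem is the integer version of

$$
\begin{aligned}
\min\ c\cdot x\quad\text{s.t.}\quad x(S)&\ge \max\{r_1(S),r_2(S)\}&&\forall S\subseteq E,\\
x(E_i)&\le b_i&&\forall i\in[m],\\
x&\in[0,1]^E .
\end{aligned}\tag{LP}
$$

We may assume $r_1(\emptyset)=r_2(\emptyset)=0$. A vector or a set *covers* $r_1$ and $r_2$ if it satisfies the first family of constraints. Examples are common spanning sets of two matroids, and edge covers of bipartite graphs. Put

$$\beta(\varepsilon,\Delta)=\varepsilon^{-2}\log(1+\varepsilon\sqrt\Delta).$$

**Theorem 1.** *Given a feasible solution $x$ of (LP) and $\varepsilon\in(0,1]$, one can find in deterministic polynomial time a set $F$ that covers $r_1$ and $r_2$ and satisfies*
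$$c(F)\le(1+\varepsilon)\,c\cdot x\qquad\text{and}\qquad |F\cap E_i|\le(1+\varepsilon)b_i+O(\beta(\varepsilon,\Delta))\quad\forall i.$$

To our knowledge, the best previous guarantee independent of the instance size was the $(2,2b+\Delta-1)$ bound of [B+10]. Even at $\varepsilon=1$, Theorem 1 replaces $\Delta-1$ by $O(\log 2\Delta)$.

An early version of [B+10] argued that the factor 2 is necessary, using an integrality gap for arborescences. The later version points out that arborescences are common *bases*, which this covering problem does not capture. Our results do not apply to common bases either. For the covering problem, the lower bound is as follows.

**Theorem 2.** *For every $\varepsilon\in(0,1/16]$ and integer $\Delta\ge2$, there is an instance of bipartite edge cover with frequency at most $\Delta$ for which (LP) is feasible, but every edge cover $F$ has*
$$|F\cap E_i|\ge(1+\varepsilon)b_i+\Omega(\beta(\varepsilon,\Delta))\quad\text{for some }i.$$

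Thus the optimal additive term is $\Theta(\sqrt\Delta/\varepsilon)$ when $\Delta\le\varepsilon^{-2}$, and $\Theta(\varepsilon^{-2}\log(2\varepsilon^2\Delta))$ otherwise. Theorem 2 is an integrality gap, not a hardness result.

The algorithm also has a packing form.

**Corollary 1.** *Let $x$ lie in the independence polytopes of two matroids, let $w\ge0$, and let the sets $E_i$ have frequency at most $\Delta$. For $\varepsilon\in(0,1]$, one can find in polynomial time a common independent set $I$ with $w(I)\ge(1-\varepsilon)\,w\cdot x$ and $|I\cap E_i|\ge(1-\varepsilon)x(E_i)-O(\beta(\varepsilon,\Delta))$ for all $i$.*

In this form, swap rounding [CVZ11] gives an error that grows with $\log m$. Disjoint sets $E_i$ are studied under the name of fair representation [ABKZ16], and a recent preprint [Fair27] rounds common independent sets with a small additive loss per color class. Overlapping sets behave differently. Already for $\Delta=2$, the instances of Theorem 2 force a violation of $\Omega(\sqrt{|E|})$.

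### 2.2 Minimum Crossing Spanning Tree and Matroid Basis

Taking $r_1(S)=r_2(S)=\operatorname{rank}(E)-\operatorname{rank}(E\setminus S)$, and pruning the solution to a basis, gives the crossing matroid basis problem. Two standard guarantees at optimal cost are $b+\Delta-1$ [BKN08, KLS08] and $(1+\varepsilon)b+O(\varepsilon^{-1}\log m)$ [CVZ10]. As a by-product we obtain a bound that is asymptotically at least as strong as both.

**Theorem 3.** *If $r_1=r_2$, a feasible solution $x$ of (LP) can be rounded in deterministic polynomial time to a cover $F$ with $c(F)\le c\cdot x$ and*
$$|F\cap E_i|\le(1+\varepsilon)b_i+O\big(\varepsilon^{-1}\log(1+\varepsilon\sqrt\Delta)\big)$$
*for all $i$ and all $\varepsilon\in(0,1]$ simultaneously. In particular, the violation is $O\big(\min\{\sqrt\Delta,\ \sqrt{b_i\log2\Delta}+\log 2\Delta\}\big)$.*

For partition matroids, bounds logarithmic in $\Delta$ follow from the local lemma [HS13]. For other work on discrepancy under matroid constraints, see [BN16, BLRT26].

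### 2.3 Techniques

We round one binary digit at a time, as in [LSV86], so it suffices to round half-integral points. We do this by a walk that preserves tight constraints.

With one polymatroid, half of the dimensions are always available to the walk. With two, the tight constraints can chain the variables into long alternating paths and leave almost no freedom. Splitting at tight sets is taken from [LOSZ20], and breaking long paths by sacrificing elements appears in [CVZ11, HST26, Fair27]. Our step is to make the *position* of each break a fractional variable of the walk itself. Then an $\Omega(\varepsilon)$ fraction of the dimensions is always available, and each element is charged for at most one break.

Bansal [B19] showed that such slack yields concentration bounds, but a union bound over the sets loses $\log m$. We instead combine exponential weights with an energy term [LRR17, BLV22], treat sets by size [BJ25], and control a weighted Gram matrix by a resolvent barrier in the spirit of [BSS09].

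Without covering constraints, an $O(\sqrt\Delta)$ bound is the Beck–Fiala conjecture [BF81]. To our knowledge it was settled in 2026 together with the Komlós conjecture, with algorithms that use spectral potentials [GFL26]. We claim neither that bound nor the idea of a spectral potential, and we use no result from that work.

## 3 Rounding with a δ fraction of the dimensions

**Definition 1.** A *$\delta$-process*, for $0<\delta\le1$, holds a vector $u\in[0,1]^V$. Coordinates in $(0,1)$ are *live*, and the others never change. While there are $n\ge1$ live coordinates, the following is repeated.

1. The process offers a subspace $H$ of vectors supported on the live coordinates, with $\dim H\ge\delta n$. It is described by equations with $0/1$ coefficients.
2. We choose $h\in H\setminus\{0\}$ and $t>0$, and $u$ moves towards $u+th$. The move stops early if an *event* occurs. A coordinate reaching 0 or 1 is always an event.
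3. The process may reset some live coordinates to 0.

**Lemma 1.** *Let $A_1,\dots,A_m\subseteq V$ have frequency at most $\Delta$, and let $c\ge0$. Let $N\ge2$ bound both $|V|$ and the number of events. In $N^{O(1)}$ moves, any $\delta$-process can be steered from its start $u^0$ to an integral $u$ with $c\cdot u\le c\cdot u^0$ and*
$$u(A_i)\le u^0(A_i)+\eta|A_i|+O\!\left(\frac{\log(1+\eta\sqrt\Delta)}{\delta\eta}\right)\qquad\text{for all } i \text{ and all }\eta\in(0,1].$$

The rest of this section proves Lemma 1.

### 3.1 The potential

Set
$$K=25/\delta,\qquad S_j=K\Delta\,2^{-j},\qquad \lambda_j=\sqrt{\frac{j+1}{KS_j}},\qquad \omega=\frac1{8S_0\Delta}.$$
Let $J$ be the least $j\ge 0$ with $S_j<K(j+1)$. Then $1\le J\le\log_2 2\Delta$, and $K\lambda_j\le1$ for $j<J$.

Let $a_i$ be the indicator vector of the live part of $A_i$, and let $n_i$ be its size. Set $i$ is

- *large* if $n_i>S_0$;
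- *medium, in phase $j$*, if $S_{j+1}<n_i\le S_j$ with $0\le j<J$;
- *small* if $n_i\le S_J$.

A set that is not small has $n_i>K/2$.

For a set $i$ in phase $j$, let $d_i$ be the net change of $u(A_i)$ caused by moves during this phase. Define
$$Y_i=\lambda_jd_i+K\lambda_j^2\Big(\sum_{e\in A_i}u_e(1-u_e)-\frac{S_j}4\Big),\qquad \Phi_i=\omega2^{-j}(1+e^{Y_i}).$$
When the phase begins, $Y_i\le0$. At all times, $Y_i\ge\lambda_jd_i-(j+1)/4$.

On the live coordinates, define
$$M_0=\sum_{i\text{ medium}}\Phi_i\,a_ia_i^T,\qquad M=M_0+2\omega S_0\sum_{i\text{ large}}\operatorname{diag}(a_i),\qquad \Psi=\mathbf 1^T(I-M)^{-1}\mathbf 1 .$$
The matrix $M$ is positive semidefinite and entrywise nonnegative, and $M\preceq M_0+I/4$. We will maintain
$$\|M\|<1\quad\text{and}\quad\Psi\le2N.\tag{1}$$
Initially each row sum of $M$ is at most $2\omega S_0\Delta=1/4$, so $\Psi\le4N/3$.

The invariant has two consequences. First, $M$ has a nonnegative unit top eigenvector, whose inner product with $\mathbf 1$ is at least 1. Hence
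$$1-\|M\|\ge1/\Psi\ge1/(2N).\tag{2}$$
Second, $\mathbf 1^TM_0\mathbf 1\le n$, and medium sets have $n_i>K/2$. Hence
$$\sum_{i\text{ medium}}\Phi_in_i^2\le n,\qquad \operatorname{tr}M_0=\sum_{i\text{ medium}}\Phi_in_i\le\frac{2n}K.\tag{3}$$

**Claim 1.** *The updates between moves increase neither $\|M\|$ nor $\Psi$.*

**Proof:** First delete the coordinates that are no longer live, keeping the status of each set. A reset can only lower $Y_i$. So no entry of $M$ increases, and neither does $\|M\|$ or $\Psi=\sum_k\mathbf 1^TM^k\mathbf 1$.

Now update the status of the sets. A set leaving phase $j$ had $\Phi_i\ge\omega2^{-j}$. Its term either disappears or gets a coefficient of at most $2\omega2^{-j-1}$. A large set that becomes medium gets the term
$$\Phi_ia_ia_i^T\preceq2\omega n_i\operatorname{diag}(a_i)\preceq 2\omega S_0\operatorname{diag}(a_i),$$
and a large set that becomes small loses its term. In every case $M$ decreases in the semidefinite order, and both $\|M\|$ and $\Psi$ are monotone in that order. ∎

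### 3.2 The algorithm

A set in phase $j$ is *dangerous* if $\lambda_jd_i\ge4(j+1)$. Such a set has
$$\Phi_in_i^2\ge\omega2^{-j}e^{Y_i}S_{j+1}^2\ge\frac K{32}\,8^{-j}e^{3.75(j+1)}\ge K.$$
By (3), at most $n/K$ sets are dangerous. By counting incidences, at most $n/K$ sets are large.

Let $H'$ consist of those $h\in H$ with $c\cdot h=0$ and with $h(A_i)=0$ for all large or dangerous $i$. For functions of $u$, primes denote derivatives along $u+th$ at $t=0$.

**Lemma 2.** *If (1) holds and some set is not small, there is a unit vector $h\in H'$ with $\Psi'=0$ and $\Psi''\le0$.*

**Proof:** Let $R=(I-M)^{-1}$ and $v=R\mathbf 1$. For a set $i$ in phase $j=j(i)$, put
$$\varphi_i=\omega2^{-j}e^{Y_i},\qquad p_i=\varphi_i(a_i\cdot v)^2,\qquad g_i=\nabla Y_i\cdot h .$$
Define
$$P=\sum_ip_i\,\nabla Y_i\nabla Y_i^T,\qquad Q=\sum_ip_i\lambda_{j(i)}^2\operatorname{diag}(a_i).$$
Let $w=M'v=\sum_i\varphi_ig_i(a_i\cdot v)a_i$, which is linear in $h$. Differentiating the inverse twice gives
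$$\Psi''=v^TM''v+2w^TRw=h^TPh-2K\,h^TQh+2w^TRw .\tag{4}$$

We first bound the last term. Since $M\preceq M_0+I/4$, (3) shows that at most $8n/K$ eigenvalues of $M$ exceed $1/2$. Require $w$ to be orthogonal to their eigenvectors. Then $w^TRw\le2\|w\|^2$.

Write $w=B\xi$, where $B$ has columns $\sqrt{\varphi_i}\,a_i$ and $\xi_i=\sqrt{\varphi_i}\,g_i(a_i\cdot v)$. As $BB^T\preceq M\preceq I$, we have $\|w\|^2\le\|\xi\|^2=h^TPh$. So (4) gives
$$\Psi''\le5\,h^TPh-2K\,h^TQh .$$

For live $e\in A_i$, the $e$-th entry of $\nabla Y_i$ is $\lambda_j+K\lambda_j^2(1-2u_e)$, which has absolute value at most $2\lambda_j$. Hence $P_{ee}\le4Q_{ee}$. Coordinates with $Q_{ee}=0$ appear in neither quadratic form. On the other coordinates, $Q^{-1/2}PQ^{-1/2}$ has trace at most $4n$, so at most $10n/K$ of its eigenvalues exceed $2K/5$. Require $Q^{1/2}h$ to be orthogonal to their eigenvectors. Then $\Psi''\le0$.

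It remains to count the linear conditions on $h$. Large and dangerous sets give at most $2n/K$. The conditions $c\cdot h=0$ and $\Psi'=0$ give $2\le4n/K$, since $n>K/2$. The spectral conditions give at most $18n/K$. The total is at most $24n/K<\delta n\le\dim H$, so a nonzero solution exists. ∎

While some set is not small, the algorithm takes $h$ from Lemma 2, signed so that $u\cdot h\ge0$, and uses a fixed step length $t$. Once all sets are small, it repeatedly takes any nonzero $h\in H$ with $c\cdot h\le0$ and moves until the next event. The cost never increases.

We now choose $t$. Along a unit direction, $|Y_i'|\le2\sqrt N$ and $|Y_i''|\le2$. So on a step of length at most $1/N$, the first three derivatives of $M$ lie between $-N^{O(1)}M_0$ and $N^{O(1)}M_0$. Together with (2), this gives an absolute constant $C\ge1$ such that, on a step of length at most $N^{-C}$, we have $\|M\|\le1-1/(4N)$ and $|\Psi'''|\le N^C$.

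Take $t=N^{-C}/6$. By Taylor's theorem, each move raises $\Psi$ by at most $N^Ct^3$. No move lowers $\|u\|^2$, and each move of full length raises it by at least $t^2$. Resets lower it by at most $N$ in total. Including the moves stopped by events, there are therefore at most $3N/t^2$ moves before all sets are small. Together they raise $\Psi$ by at most $N/2$, so (1) is maintained.

**Finite precision.** After decreasing $t$ by a constant factor, the analysis needs only $\frac12\le\|h\|\le1$, $|\Psi'|\le t^2$ and $\Psi''\le t$. Such an $h$ is found by approximately minimizing the quadratic form $\Psi''+\Lambda(\Psi')^2$ on the unit sphere of $H'$, for a large polynomial $\Lambda$. The space $H'$ has a rational basis whose size is bounded independently of $u$. So $h$ can be taken exactly in $H'$, with polynomially many bits. In our applications, event times solve linear equations with $0/1$ coefficients and integer right-hand sides. Each move therefore adds only polynomially many bits to the common denominator of $u$.

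### 3.3 Performance guarantee for degree constraints

While set $i$ is large or dangerous, $u(A_i)$ does not increase. A step of length $t$ changes it by at most 1. Hence phase $j$ adds at most
$$4(j+1)/\lambda_j+1\le5\sqrt{K(j+1)S_j}.$$
After the set becomes small, $u(A_i)$ increases by at most $S_J=O(K\log2\Delta)$. This last amount is within the claimed bound, because $\eta^{-1}\log(1+\eta\sqrt\Delta)\ge\log(1+\sqrt\Delta)$.

Assume $A_i\neq\emptyset$. Let $j_0$ be the largest $j\ge0$ with $S_j\ge|A_i|$, or 0 if there is none. Then $S_{j_0}\le2|A_i|$. The phases add at most $Z(j_0)$, where
$$Z(j)=\sum_{l\ge j}5\sqrt{K(l+1)S_l}=O\big(\sqrt{K(j+1)S_j}\big).$$

Put $\tau=\eta\sqrt\Delta$. If $\tau\le1$, then $Z(j_0)\le Z(0)=O(K\tau/\eta)$, and $\tau=O(\log(1+\tau))$ gives the claim.

If $\tau>1$, let $j^*=\lceil2\log_2\tau\rceil$. Then $S_{j^*}\le K/\eta^2$ and $j^*+1=O(\log(1+\tau))$. There are two cases.

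- If $j_0\ge j^*$, then $Z(j_0)\le Z(j^*)=O(K\sqrt{j^*+1}/\eta)$.
- If $j_0<j^*$, then $Z(j_0)=O(\sqrt{Kj^*|A_i|})\le\eta|A_i|+O(Kj^*/\eta)$.

This completes the proof of Lemma 1. ∎

## 4 Crossing Polymatroid Intersection

### 4.1 Rounding a half-integral solution

**Lemma 3.** *Let $\rho_1,\rho_2$ be integer supermodular functions that vanish on $\emptyset$. Suppose $\frac12\chi^D$ covers both, where $D\subseteq E$. For $\eta\in(0,1]$, one can find in polynomial time a cover $F\subseteq D$ with*
$$c(F)\le(\tfrac12+\eta)\,c(D),\qquad |F\cap E_i|\le(\tfrac12+\eta)|D\cap E_i|+O(\beta(\eta,\Delta))\quad\forall i.$$

We build a process to which Lemma 1 applies. Let $L=\lceil4/\eta\rceil$. Each $e\in D$ has two coordinates, initially $x_e=1/2$ and $z_e=1/L$. Put $x_e=0$ outside $D$.

The process also keeps a set $U$ of *raised* elements, initially empty. The current solution is $\bar x=x+\chi^U$. An element $e$ is *free* if $x_e$ is live.

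**Blocks.** For each side $s\in\{1,2\}$ we keep a partition of $E$ into blocks. Each block $B$ has an integer supermodular function $\rho_B$ on its subsets, which $\bar x$ covers. Initially the only block on side $s$ is $E$, with function $\rho_s$.

A set $S\subseteq B$ is *tight* if $\bar x(S)=\rho_B(S)$. To *split* $B$ at a nonempty proper tight subset $S$, replace it by two blocks:

- $S$, with the restriction of $\rho_B$;
- $B\setminus S$, with the function $T\mapsto\rho_B(S\cup T)-\rho_B(S)$.

The vector $\bar x$ covers both new functions. Conversely, any $y$ that covers both satisfies
$$y(T)\ge\rho_B(T\cap S)+\rho_B(T\cup S)-\rho_B(S)\ge\rho_B(T)\qquad\forall T\subseteq B.$$
So covering all block functions always implies covering $\rho_1$ and $\rho_2$.

**Strands.** By integrality, no tight set has exactly one free element. A *link* is a tight block with exactly two free elements, and we view it as an edge joining them. Each element has at most one link on each side. So the free elements form paths (possibly single vertices) and even cycles (possibly of length two). We call these components *strands*.

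At the start and after each move, the process applies the following steps, in order of priority, until none applies.

1. If $z_e=1$ and $e$ is free, add $e$ to $U$ and reset $x_e$ to 0.
2. If a block has a nonempty proper tight subset, split it there.
3. If a strand has $L$ consecutive elements that lie in no window, declare them a new *window*.
4. If $e$ is not free, lies in no window, and has $z_e$ live, reset $z_e$ to 0.

It then offers all directions on the live coordinates that preserve

- $x(B)$ for each tight block $B$,
- $z(W)$ for each window $W$, and
- $z_e$ for each $e$ in no window.

An event occurs when a coordinate becomes integral or a slack block constraint becomes tight. After Step 2, the only nonempty tight sets are whole blocks, so moves preserve feasibility. Step 1 preserves it too, since it increases $\bar x$.

Each event fixes a coordinate, causes a split, or makes a slack block tight. The number of slack blocks grows only in Step 1, by at most two each time. Hence there are $O(|E|)$ events. Every block function has the form $\rho_s(X\cup\cdot)-\rho_s(X)$, so tight sets and event times can be computed in polynomial time [GLS88].

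**Lemma 4.** *This is a $\delta$-process with $\delta=1/(18L)$.*

**Proof:** Windows are disjoint and satisfy $z(W)=1$. Call a window *open* if it has a live $z$-coordinate, in which case it has at least two. A window that is not open contains an element with $z_e=1$, which is not free.

Suppose there are $f$ free elements, $o$ open windows, $\pi$ path strands and $\gamma$ cycle strands. Let $\sigma=\pi+\gamma$.

*The dimension is at least $\sigma/3+o$.* There are $f-\pi$ links. If $g$ tight blocks have three or more free elements, then $2(f-\pi)+3g\le2f$, so $g\le2\pi/3$. On each cycle, the link equations of the two sides have the same sum. The block equations thus have rank at most $f-\pi-\gamma+g$. They leave at least $\pi/3+\gamma$ dimensions for $x$. Each open window adds at least one dimension for $z$.

*At most $L(6\sigma+5o)$ coordinates are live.* Two linked elements stay linked as long as both are free. Indeed, moves and splits keep their block tight, and no tight set separates them. If just one of the two ceases to be free, the other never again has a link on that side.

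Call a window *intact* if all its elements are free. An intact window is open and is a segment of a strand. In any other window, each maximal run of free elements contains an endpoint of a path strand, by the previous paragraph. So a strand contains at most two such runs, and they lie at its ends.

Consider a strand with $k$ intact windows. Removing these windows and the end runs leaves at most $k+1$ segments, each shorter than $L$ by Step 3. The strand therefore has at most $(2k+3)L$ elements. Summing over strands gives $f\le L(3\sigma+2o)$.

By Step 4, the number of live coordinates is at most
$$2f+Lo\le L(6\sigma+5o)\le18L(\sigma/3+o).\qquad∎$$

**Proof of Lemma 3:** Let $A_i$ consist of the coordinates $x_e$ and $z_e$ for $e\in D\cap E_i$. Give both coordinates of $e$ the cost $c_e$. Apply Lemma 1 with parameter $\eta/4$.

At the end, $\bar x$ is the indicator of a cover $F\subseteq D$, and every $e\in F$ has $x_e=1$ or $z_e=1$. Hence $c(F)\le(\frac12+\frac1L)c(D)$ and
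$$|F\cap E_i|\le\Big(\frac12+\frac1L+\frac\eta2\Big)|D\cap E_i|+O\Big(\frac L\eta\log(1+\eta\sqrt\Delta)\Big).\qquad∎$$

### 4.2 Rounding a general solution

**Proof of Theorem 1:** Scale $c$ to be integral and let $\alpha=1+\varepsilon$. Round $x$ up to a vector $x^{k_0}$ whose entries are multiples of $2^{-k_0}$. Choose $k_0$, polynomially bounded, so that
$$x^{k_0}(E)\le x(E)+1\qquad\text{and}\qquad \alpha\,c\cdot x^{k_0}<\lfloor\alpha\,c\cdot x\rfloor+1.$$

For $k=k_0,\dots,1$, suppose that $x^k\in[0,1]^E$ is a cover and $y=2^kx^k$ is integral. Let $D$ be the set of odd coordinates of $y$. Then $\frac12\chi^D$ covers the supermodular functions
$$\rho_s(S)=2^{k-1}r_s(S)-\lfloor y/2\rfloor(S),\qquad s=1,2.$$
Apply Lemma 3 with $\eta_k=\varepsilon/(8k^2)$ to obtain $F_k$, and set
$$x^{k-1}=2^{1-k}\big(\lfloor y/2\rfloor+\chi^{F_k}\big).$$
This is again a cover in $[0,1]^E$.

We have $\chi^D\le y$ and $\beta(\eta_k,\Delta)\le64k^4\beta(\varepsilon,\Delta)$. Therefore
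$$c\cdot x^{k-1}\le(1+2\eta_k)\,c\cdot x^k,\qquad x^{k-1}(E_i)\le(1+2\eta_k)\,x^k(E_i)+O\big(2^{-k}k^4\beta(\varepsilon,\Delta)\big).$$
Now $\prod_k(1+2\eta_k)\le e^{\varepsilon/2}\le1+\varepsilon$, and $\sum_k2^{-k}k^4$ converges. So the integral vector $x^0$ meets the degree guarantee. Its cost is an integer that is at most $\alpha\,c\cdot x^{k_0}$, and hence at most $\alpha\,c\cdot x$. ∎

**Proof of Corollary 1:** Use the same digits, but initially round $x$ down, finely enough that $x^{k_0}\ge(1-\varepsilon/2)x$. At level $k$, take
$$\rho_s(S)=\lceil y/2\rceil(S)-2^{k-1}\operatorname{rank}_s(S),\qquad x^{k-1}=2^{1-k}\big(\lceil y/2\rceil-\chi^{F_k}\big),$$
where $F_k$ comes from Lemma 3 with costs $w$. The vector $\frac12\chi^D$ covers each $\rho_s$, and $x^{k-1}$ stays in both independence polytopes. The two recurrences become lower bounds, with factor $1-2\eta_k$ and with the error term subtracted. Since $\sum_k2\eta_k\le\varepsilon/2$, the claim follows. ∎

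**Proof of Theorem 3:** With one function, run the process of Section 4.1 on the $x$-coordinates alone, using one partition into blocks and only Step 2. Each tight block with a free element has at least two, so this is a $\frac12$-process.

Lemma 1 gives a cover $F\subseteq D$ with $c(F)\le c(D)/2$ and
$$|F\cap E_i|\le(\tfrac12+\eta)|D\cap E_i|+O\big(\eta^{-1}\log(1+\eta\sqrt\Delta)\big)$$
for all $\eta\in(0,1]$ at once. Use this in the proof of Theorem 1, with $\alpha=1$. No digit increases the cost, and $\varepsilon$ now enters only the analysis.

For the last assertion, let $\varepsilon\to0$, or take $\varepsilon=\min\{1,\sqrt{(\log2\Delta)/b_i}\}$. ∎

## 5 Integrality gap for bipartite edge cover

We use a standard form of Kashin's embedding [K77].

**Lemma 5.** *There is an integer $C_0$ such that, for every $p\ge1$, some multiset $\mathcal A$ of $C_0p$ vectors in $\{\pm1\}^p$ satisfies*
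$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}|a\cdot y|\ge\frac{\|y\|_2}3\qquad\forall y\in\mathbb R^p.$$

**Proof:** Draw the vectors independently and uniformly. For a fixed unit vector $y$, the variable $|a\cdot y|$ has mean in $[1/\sqrt3,1]$ and is subgaussian with an absolute constant. So the average lies in $[0.47,1.1]$ except with probability $2e^{-\Omega(C_0p)}$.

For large $C_0$, some outcome achieves this at all points of a $0.1$-net of the unit sphere, which can be chosen of size at most $21^p$. The average is a seminorm in $y$. Its maximum on the sphere is therefore at most $1.1/0.9<1.23$, and its minimum is at least $0.47-0.123>1/3$. ∎

**Proof of Theorem 2:** Let $L=2\lfloor1/(16\varepsilon)\rfloor$. If $\Delta\ge2C_0$, set
$$p=\Big\lfloor\min\Big\{\frac\Delta{2C_0},\frac1{64\varepsilon^2}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\log_2\frac\Delta{C_0p}\Big\rfloor\ge1,$$
and take $\mathcal A$ from Lemma 5. Otherwise set $p=k=1$ and $\mathcal A=\{(1)\}$, which also satisfies the inequality of Lemma 5.

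Either $p=\Omega(\Delta)$, or $p=\Omega(\varepsilon^{-2})$ and $k=\Omega(\log(2+\varepsilon^2\Delta))$. In both cases
$$\Gamma:=Lk\sqrt p/16=\Omega(\beta(\varepsilon,\Delta)).$$

*The instance.* Let $q=kp$, and let $\Sigma\subseteq\{\pm1\}^q$ consist of the vectors $(\theta_1a,\dots,\theta_ka)$ with $a\in\mathcal A$ and $\theta\in\{\pm1\}^k$.

A *gadget* has $q$ disjoint cycles of length $2L$. Let $M_t^+$ and $M_t^-$ be the two perfect matchings of cycle $t$. For each $\sigma\in\Sigma$, the set $E_\sigma=\bigcup_tM_t^{\sigma_t}$ has bound $qL/2$.

The instance consists of $G=\lceil1/\varepsilon\rceil$ disjoint gadgets, together with the bound $GqL$ on the set of all edges. Each edge lies in $|\Sigma|/2+1\le\Delta$ sets, and $x\equiv1/2$ is feasible for (LP).

*The violation.* Suppose an edge cover $F$ has $|F\cap E_i|<(1+\varepsilon)b_i+\Gamma$ for every constraint. Since $\Gamma\le\varepsilon GqL$, some gadget contains at most $(1+2\varepsilon)qL\le qL+q/4$ edges of $F$.

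Each cycle needs at least $L$ edges, with equality only for a perfect matching. So $F$ is a perfect matching on at least $3q/4$ cycles of this gadget. Define
$$y_t=\frac{|F\cap M_t^+|-|F\cap M_t^-|}L .$$
Then at least $3q/4$ entries of $y$ are $\pm1$.

Write $y=(y^1,\dots,y^k)$ in pieces of length $p$. A piece with $s$ entries equal to $\pm1$ has norm at least $s/\sqrt p$. Hence $\sum_l\|y^l\|_2\ge\frac34k\sqrt p$. By Lemma 5, some $a\in\mathcal A$ has $\sum_l|a\cdot y^l|\ge k\sqrt p/4$. Choosing the signs $\theta$ accordingly gives $\sigma\in\Sigma$ with $\sigma\cdot y\ge k\sqrt p/4$. Therefore
$$|F\cap E_\sigma|\ge\frac{qL}2+\frac L2\,\sigma\cdot y\ge\frac{qL}2+2\Gamma\ge(1+\varepsilon)\frac{qL}2+\Gamma,$$
where the last step uses $\varepsilon\sqrt p\le1/8$. This is a contradiction. ∎
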